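\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\Best}{\operatorname{Best}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhat}{\widehat v}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Ohat}{\widehat O}
\newcommand{\Base}{\mathcal A_{\mathrm{base}}}
\newcommand{\Rec}{\mathcal A_{\mathrm{rec}}}

\title{Online Selection with Predictions:\\
The Consistency--Robustness Tradeoff for Downward-Closed Constraints}
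\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random-order online selection with predicted item values, under an
arbitrary known downward-closed constraint and an additive objective. For some
constraints, including integral knapsack, an algorithm that keeps a $1-\delta$
fraction of the optimum on correct predictions cannot guarantee more than a
$\delta$ fraction in the worst case. The standard way to lose only $\delta$ is
to ignore the predictions with probability $\delta$ and run an
$\alpha$-competitive prediction-free algorithm. This guarantees $\alpha\delta$.

We show that the product can be replaced by a minimum. For every
downward-closed constraint with an $\alpha$-competitive algorithm, and every
$\delta\in(0,1]$, we give a $(1-\delta)$-consistent algorithm whose worst-case
competitive ratio $\rho$ satisfies
\[
  \frac1\rho\;\le\;\max\left\{\frac1\alpha,\frac1\delta\right\}+O(1).
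\]
For the best $\alpha$, this is optimal up to the additive constant whenever the
constraint contains a sufficiently large complete bipartite conflict, as
knapsack, interval scheduling and set packing constraints can. For integral
knapsack we show that the optimal robustness is $\delta-\Theta(\delta^2)$; the
previous bounds were $0.178\delta$ and $\delta$. As a step in the proof, we
obtain ratio $\Omega(1/\log k)$ under any downward-closed constraint, whatever
the number of items, given a bound $k\ge2$ on the number of badly predicted
items. The main algorithm is not claimed to run in polynomial time. A simpler
version needs only one offline optimization and one run of the prediction-free
algorithm, and achieves $1/\rho\le1/\delta+12/\alpha$.
\end{abstract}

\section{Introduction}

In an online selection problem, opportunities are presented one at a time, and
each must be taken or declined on the spot. The secretary problem is the basic
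example \citep{Dynkin1963}. Its constrained versions describe a buyer with a
budget \citep{BIKK2007}, a scheduler facing overlapping requests
\citep{GobelEtAl2014}, or an auctioneer who can serve only certain groups of
bidders \citep{BIK2007}. Even when arrivals are in random order, not knowing the
future costs a constant factor, and under general constraints it costs a nearly
logarithmic factor.

Predictions can remove this cost when they are right, but an algorithm that
relies on them can fail badly when they are wrong. Research on
\emph{learning-augmented} algorithms asks for two guarantees together
\citep{LV2018,PSK2018}. \emph{Consistency} is the performance on correct
predictions, and \emph{robustness} is the performance on arbitrary ones. For
selection problems, the tradeoff between them has mostly been studied one
constraint at a time. This paper gives a single bound for all downward-closed
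constraints, and a simple condition under which it is tight.

\subsection{Problem Setup and Existing Results}

\begin{problem}[Learning-Augmented Downward-Closed Secretary]\label{prob:main}
An instance consists of the following.
\begin{itemize}
\item There are $n$ items with unknown values $v_1,\dots,v_n\ge0$, and a known
family $\I\subseteq2^{[n]}$ of feasible sets. Subsets of feasible sets are
feasible. Without loss of generality, every single item is feasible.
\item Each item $i$ has an independent arrival time $t_i$, uniform on $[0,1]$.
At that time the algorithm sees $i$ and $v_i$, and must accept or reject $i$
for good.\footnote{An algorithm that sees only a uniformly random order can draw
$n$ uniform numbers, sort them, and use them as times.}
\item The accepted set must stay in $\I$. Its total value $\ALG$ is compared
with $\OPT=\max_{S\in\I}\sum_{i\in S}v_i$.
\item The algorithm receives arbitrary predictions $\vhat_1,\dots,\vhat_n\ge0$
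in advance. Their error $\eps$ is the least number with
$(1-\eps)v_i\le\vhat_i\le(1+\eps)v_i$ for all $i$, or $\infty$ if there is none.
\end{itemize}
\end{problem}

An algorithm is \emph{$\rho$-robust} if $\E[\ALG]\ge\rho\OPT$ for all values
and predictions. It is \emph{$(1-\delta)$-consistent} if
$\E[\ALG]\ge(1-\delta)\OPT$ whenever $\eps=0$. We call it \emph{smoothly}
$(1-\delta)$-consistent if, more strongly,
\[
  \E[\ALG]\ge(1-\delta)\,\frac{1-\eps}{1+\eps}\,\OPT
  \qquad\text{whenever }\eps\le\tfrac12 .
\]
An algorithm that uses no predictions is \emph{$\alpha$-competitive} if
$\E[\ALG]\ge\alpha\OPT$ for all values.

\medskip
\noindent\textbf{Existing Results.}
\citet{FY2024} introduced this prediction model. For selecting one item they
combined perfect consistency ($\delta=0$) with robustness $0.215$.
\citet{KarisaniEtAl2026} raised this to $0.221$, and \citet{ChenTang2026} found
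the optimal value, about $0.306$.

The work closest to ours is by \citet{BHM2026}. They obtain perfect consistency
and robustness $1/(2(e+1))$ for matroids, fractional knapsack and bipartite
matching. They also show that no such theorem holds for all constraints: for
integral knapsack, consistency $1-\delta$ limits robustness to $\delta$. On the
positive side, they run the $0.178$-competitive knapsack algorithm of
\citet{BalkanskiEtAl2026} with probability $\delta$ and follow the predictions
otherwise, which is $0.178\delta$-robust.

The same coin flip gives robustness $\alpha\delta$ for any constraint, and we
know of no better general bound. The gap between $\alpha\delta$ and the upper
bounds $\alpha$ and $\delta$ is unbounded when $\alpha$ is not a constant. For
general constraints on $n$ items, $\alpha=\Omega(1/\log n)$ is achievable
\citep{Rubinstein2016,RS2026}, and some constraints force
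$\alpha=O(\log\log n/\log n)$ \citep{BIK2007}. Here the coin flip pays a second
logarithmic factor to reach consistency $1-1/\log n$.

\subsection{Our Results}

Our main theorem says that only the larger of the two costs has to be paid.

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\I$ be a
downward-closed family with an $\alpha$-competitive algorithm, and let
$\alpha,\delta\in(0,1]$. Then Problem~\ref{prob:main} has a smoothly
$(1-\delta)$-consistent, $\rho$-robust algorithm with
\[
  \frac1\rho\le\max\left\{\frac1\alpha,\frac1\delta\right\}+C_0 .
\]
\end{theorem}

Taking $\delta=\alpha$, any prediction-free algorithm that loses a factor $R$
can be made $(1-1/R)$-consistent while losing a factor $R+O(1)$ in the worst
case. So for problems where $R$ grows with the instance, consistency $1-o(1)$
does not even change the leading constant of the worst-case guarantee.

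The constant $C_0$ from our proof is large, and the algorithm solves many
offline optimization problems over $\I$. A simpler algorithm is within a factor
of $13$ of $\min\{\alpha,\delta\}$.

\begin{theorem}[Simple Reduction]\label{thm:simple}
In the setting of Theorem~\ref{thm:main}, there is a smoothly
$(1-\delta)$-consistent, $\rho$-robust algorithm with
$1/\rho=1/\delta+12/\alpha$. It computes one optimum for the predicted values,
runs the prediction-free algorithm at most once, and otherwise takes polynomial
time.
\end{theorem}

To state when these bounds are tight, say that $\I$ has a \emph{$k$-split} if
there are disjoint sets $S$ and $Z$ of $k$ items each, such that $S$ is feasible
and no item of $S$ is feasible together with an item of $Z$. The split is
\emph{exclusive} if no two items of $Z$ are feasible together. A unit knapsack
with $k$ items of weight $1/k$ and $k$ items of weight $1$ has an exclusive
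$k$-split. So do $k$ disjoint short intervals lying inside $k$ long ones, which
is also an instance of set packing and of independent set.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\I$ have a $k$-split, $k\ge2$. Every $(1-\delta)$-consistent,
$\rho$-robust algorithm for $\I$ has $\rho\le\delta+O(1/\sqrt k)$. If the split
is exclusive, then $\rho\le\delta-\delta^2/4+O(1/\sqrt k)$.
\end{theorem}

The first bound is the argument of \citet{BHM2026}, and the second sharpens it.
Let $\alpha^*$ be the supremum of the competitive ratios for $\I$, and let
$\rho^*$ be the supremum of the robustness at consistency $1-\delta$. Fixing the
predictions arbitrarily shows that $\rho^*\le\alpha^*$. Hence for every family
with a $k$-split, $k\ge\max\{2,\delta^{-4}\}$,
\[
  \frac1{\rho^*}=\max\left\{\frac1{\alpha^*},\frac1\delta\right\}\pm O(1).
\]
For integral knapsack, in the worst case over weights, we get
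$1/\delta+1/4\le1/\rho^*\le1/\delta+O(1)$. That is,
$\rho^*=\delta-\Theta(\delta^2)$, and the additive constant in
Theorem~\ref{thm:main} cannot be dropped.

The proof of Theorem~\ref{thm:main} uses a result of independent interest. The
logarithmic loss under general constraints depends on the number of bad
predictions, and not on the number of items.

\begin{theorem}[Few Bad Predictions]\label{thm:few}
For every downward-closed family and integer $k\ge1$, there is an algorithm with
$\E[\ALG]\ge\OPT/(360\lceil\log_2(3k^2)\rceil)$ on every instance in which at
most $k$ items have $\vhat_i\notin[v_i/2,3v_i/2]$.
\end{theorem}

This is optimal up to a factor $O(\log\log k)$, by the bound of
\citet{BIK2007} with $n=k$.

Our theorems give nothing at $\delta=0$, and they need not be tight for
families without a large split. In particular, they do not determine the best
robustness of perfectly consistent algorithms for matroids.

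\subsection{Technical Overview}

Like \citet{FY2024} and \citet{BHM2026}, we watch for the first item whose
prediction is badly wrong, called a violator. From the latter paper we also take
the idea of deciding on that item separately and passing only later items to a
black box. Their analysis needs a constant fraction of the optimum to survive
the items accepted earlier. Under a general constraint, one accepted item can
exclude the whole optimum.

\medskip
\noindent\textbf{Waiting.}
We spend the allowance $\delta$ by rejecting everything until time roughly
$\delta$. Testing advice on an initial sample was used for unweighted matching
by \citet{ChooEtAl2024}. With arbitrary values, however, a single violator can
carry the whole optimum, and the test will usually miss it.

Suppose there are $h$ violators. If $h\gg1/\delta$, one of them arrives during
the wait, and the prediction-free algorithm can start on almost the whole
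instance. If $h\ll1/\delta$, each violator ends the wait with probability about
$\delta$. Accepting the item that ends the wait then earns a $\delta$ fraction
of every violator's value.

\medskip
\noindent\textbf{Holding.}
This leaves the case where the optimum consists of correctly predicted items,
but a few overpredicted items have drawn the predicted solution elsewhere. If
following the prediction earns very little, then the correctly predicted part of
that solution is cheap to give up. So with a small probability we go on
rejecting until a small budget of predicted value is used up. In the problematic
case the budget is never used up, and we reach a violator with nothing accepted.
The loss in consistency is a product of two small numbers. Waiting and holding
give Theorem~\ref{thm:simple}.

\medskip
\noindent\textbf{From a Sum to a Maximum.}
The simple algorithm flips a coin between accepting the first violator and
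running the prediction-free algorithm. That is why $1/\delta$ and $1/\alpha$
add. To avoid this we use the time of the first violation as evidence about $h$.
We run the prediction-free algorithm only after an extremely early violation,
and accept the first violator only after a late one. In between we run a
recovery algorithm built from Theorem~\ref{thm:few}, whose ratio depends on $h$
and not on $\alpha$.

The recovery algorithm loses logarithmic factors, which a direct analysis would
carry into the additive term. We remove them with a product inequality
(Lemma~\ref{lem:giants}). Roughly, recovery does badly only when there are many
valuable violators, and then accepting the first violator does correspondingly
well.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Prediction Error}

Write $v(S)=\sum_{i\in S}v_i$, and define $\vhat(S)$ likewise. Let $\OPT(S)$ be
the largest value of a feasible subset of $S$. Let $O$ and $\Ohat$ be optimal
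feasible sets for $v$ and $\vhat$, and put $\Vhat=\vhat(\Ohat)$. Ties between
items are broken by index, and ties between sets by a fixed rule. The given
$\alpha$-competitive algorithm is $\Base$.

\begin{definition}[Violator]
Item $i$ is a \emph{violator} if $\vhat_i\notin[v_i/2,3v_i/2]$. Let $H$ be the
set of violators and $h=|H|$. If $h\ge1$, let $f$ be the first violator to
arrive and $T$ its arrival time.
\end{definition}

Thus $h=0$ exactly when $\eps\le1/2$. Put $U=2\Vhat$. Every feasible set $S$
satisfies
\begin{equation}\label{eq:U}
  v(S\setminus H)\le2\,\vhat(S\setminus H)\le U .
\end{equation}

For each $i\in H$, the event that $f=i$ and $T=t$ has density $(1-t)^{h-1}$. In
particular, $f$ is uniform on $H$ and independent of $T$. Given $f$ and $T$,
each non-violator arrives after $T$ with probability $1-T$. For $s\in[0,1]$ and
integers $j\ge0$, we will use
\begin{equation}\label{eq:int}
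  (1-s)^j\le\frac1{1+js},
  \qquad
  \int_0^s(1-t)^{h-1}\,dt=\frac{1-(1-s)^h}{h}\ge\frac{s}{1+(h-1)s}.
\end{equation}
The second inequality follows from the first with $j=h-1$.

\subsection{Residual Instances}

The \emph{residual} consists of the items that arrive after $T$. Given the
history up to $T$, their times are independent and uniform on $(T,1]$. After
rescaling time, the residual is therefore an instance of
Problem~\ref{prob:main}. If nothing has been accepted, its feasible sets are
those of $\I$. If only $f$ has been accepted, we use the \emph{contracted
residual}: a set $S$ is feasible when $S\cup\{f\}\in\I$, and items that conflict
with $f$ are deleted.

We run $\Base$ only when nothing has been accepted. To do so, we give each item
that has already arrived the value $0$ and a fresh uniform time in $(T,1]$, and
simulate its arrival. Dropping the simulated items from the output preserves
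feasibility and value. So $\Base$ is $\alpha$-competitive on the residual.

\section{General Algorithm and Analysis}\label{sec:general}

Theorems~\ref{thm:main} and~\ref{thm:simple} both use
Algorithm~\ref{alg:general}. They differ in the parameters, in the \emph{early
response} to a violator that arrives during the wait, and in the
\emph{fallback} used while holding.

\begin{algorithm}[h]
\caption{Wait, Then Follow or Hold}\label{alg:general}
\begin{algorithmic}[1]
\Require Positive parameters $\sigma\le1/10$, $q\le1/5$, $\zeta\le1$; an early
response; a fallback.
\State Reject all items until a violator arrives or time $\sigma$ is reached.
\If{a violator arrives by time $\sigma$}
  \State Pass it and all later items to the early response, and stop.
\EndIf
\State With probability $1-q$ (\emph{follow}): accept exactly the later items of
$\Ohat$, and stop.
\State Otherwise (\emph{hold}): set $s\gets0$.
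\For{each later arrival $i$}
  \If{$i$ is a violator}
    \State Reject $i$, run the fallback on the residual, and stop.
  \ElsIf{$i\in\Ohat$ and $s+\vhat_i>\zeta\Vhat$}
    \State Accept $i$ and exactly the later items of $\Ohat$, and stop.
  \Else
    \State Reject $i$. If $i\in\Ohat$, set $s\gets s+\vhat_i$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Once the algorithm starts to follow $\Ohat$, it ignores violations. Each
subroutine is called with nothing accepted, so the output is always feasible.

\subsection{Analysis}

The first two lemmas do not depend on the early response.

\begin{lemma}[Consistency]\label{lem:cons}
Algorithm~\ref{alg:general} is smoothly $(1-\sigma-q\zeta)$-consistent. In
particular, $\E[\ALG]\ge\OPT/5$ when $h=0$.
\end{lemma}

\begin{proof}
Let $\eps\le1/2$, so there are no violators. The items of $\Ohat$ rejected by
time $\sigma$ have expected predicted value $\sigma\Vhat$. Later items of
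$\Ohat$ are rejected only when holding, and these have predicted value at most
$\zeta\Vhat$. Hence $\E[\ALG]\ge(1-\sigma-q\zeta)\Vhat/(1+\eps)$. Also
$\Vhat\ge\vhat(O)\ge(1-\eps)\OPT$. For the last claim, note that
$\frac7{10}\cdot\frac13\ge\frac15$.
\end{proof}

\begin{lemma}[Late Violations]\label{lem:late}
Suppose $h\ge1$, and the fallback earns in expectation at least a fraction
$\beta\le1$ of the optimum of every residual. Then
\[
  \E[\ALG\mid T>\sigma]\ge
  \min\left\{\tfrac29\,\zeta U,\ \tfrac9{20}\,q\beta\OPT\right\}.
\]
\end{lemma}

\begin{proof}
Condition on $T>\sigma$. The violators' times are then independent and uniform
on $(\sigma,1]$, and the other times are unaffected.

First suppose $v(\Ohat)\ge\frac23\zeta\Vhat$. The follow branch alone earns at
least
\[
  (1-q)(1-\sigma)\,v(\Ohat)\ge\tfrac45\cdot\tfrac9{10}\cdot\tfrac13\,\zeta U
  \ge\tfrac29\,\zeta U .
\]

Otherwise $\vhat(\Ohat\setminus H)\le\frac32v(\Ohat)<\zeta\Vhat$. Then the hold
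branch never exceeds its budget, so it reaches $f$ and runs the fallback.
Moreover, $\Ohat$ contains a violator, because $\zeta\le1$. A non-violator lies
in the residual with probability $\E[1-T\mid T>\sigma]\ge(1-\sigma)/2\ge9/20$. A
violator outside $\Ohat$ lies in the residual with probability at least $1/2$,
since it is not the only violator. So the hold branch contributes at least
$\frac9{20}q\beta\,v(O\setminus(\Ohat\cap H))$. The follow branch accepts all of
$\Ohat\cap H$, and contributes at least $\frac45v(\Ohat\cap H)$. The two
contributions add up to at least $\frac9{20}q\beta\OPT$.
\end{proof}

\subsection{The Simple Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Let $1/\rho=1/\delta+12/\alpha$ and $y=\rho/\alpha$, so that $\rho\le1/13$ and
$y<1/12$. Set
\[
  \eta=\frac{10y}9,\qquad \sigma=\frac{\rho}{1-\eta},\qquad
  q=\frac{20y}9,\qquad \zeta=\frac{9\rho}2 .
\]
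These satisfy the requirements of Algorithm~\ref{alg:general}. The fallback is
$\Base$. With probability $1-\eta$ the early response accepts $f$ and nothing
else. With probability $\eta$ it rejects $f$ and runs $\Base$ on the residual.

Smooth consistency follows from Lemma~\ref{lem:cons}, because
\[
  \sigma+q\zeta=\rho\left(\frac1{1-10y/9}+10y\right)
  \le\frac{\rho}{1-12y}=\delta .
\]
The same lemma gives robustness when $h=0$.

Let $h\ge1$ and $\pi_0=\int_0^\sigma(1-t)^{h-1}dt$. A given violator ends the
wait with probability $\pi_0$. With probability $(h-1)\pi_0$ another violator
ends it, and the given one lies in the residual. Given $T\le\sigma$, a
non-violator lies in the residual with probability at least $9/10$. So the event
$T\le\sigma$ contributes at least
\[
  \pi_0\bigl(1-\eta+(h-1)\eta\alpha\bigr)\,v(O\cap H)
  +\tfrac9{10}\,\eta\alpha\,\Prb(T\le\sigma)\,v(O\setminus H).
\]
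Since $1-\eta=\rho/\sigma$ and $\eta\alpha=10\rho/9$, the first term is at least
$\rho\,v(O\cap H)$ by \eqref{eq:int}. The second equals
$\rho\,\Prb(T\le\sigma)\,v(O\setminus H)$. By Lemma~\ref{lem:late} with
$\beta=\alpha$, and by \eqref{eq:U}, the event $T>\sigma$ contributes at least
\[
  \Prb(T>\sigma)\,\rho\min\{U,\OPT\}\ge\rho\,\Prb(T>\sigma)\,v(O\setminus H).
\]
The total is at least $\rho\OPT$.
\end{proof}

\section{Recovery from Few Violations}\label{sec:recovery}

This section builds the recovery algorithm. Every algorithm in it returns a
feasible set on every input, including inputs on which its guarantee does not
apply.

\subsection{Few Marked Items}

The algorithm in the next lemma is a variant of that of \citet{RS2026}. It gives
each value class its own time interval, with the largest values first. The
analysis takes a union bound over accepted sets, as in \citet{Rubinstein2016}.
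We include a proof because we need a bound in terms of the number of marked
items, whose identities are not known in advance.

\begin{lemma}[Few Marked Items]\label{lem:marked}
Suppose a fixed set $M$ of items is marked, and marks are seen on arrival. Given
an integer $N\ge2$, there is an algorithm that earns at least
$\OPT(M)/(180\lceil\log_2N\rceil)$ in expectation whenever $|M|\le N$.
\end{lemma}

\begin{proof}
Ignore unmarked items. Let $L=\lceil\log_2N\rceil$, and let $w$ be the largest
marked value, which we may assume is positive. With probability $1/2$, wait
until time $1/2$ and accept the first item that beats all earlier ones. This
earns at least $w/4$ in expectation. With probability $1/2$, proceed as follows.

\smallskip
\noindent\emph{The procedure.}
Reject everything up to time $1/3$, and take the largest value seen as a guess
for $w$. (Stop if no positive value was seen.) With probability $1/3$ the most
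valuable item arrives in this period, and the guess is right. Condition on that
event and on the set $Y$ of items arriving after time $1/3$.

For $\ell=1,\dots,L$, an item with value in $(2^{-\ell}w,2^{1-\ell}w]$ has
\emph{class} $\ell$ and rounded value $u=2^{-\ell}w$. Discard items with no
class. Their total value is at most $w$. Cut $(2/3,1]$ into $L$ equal phases. An
item is a \emph{sample} if it arrives in $(1/3,2/3]$, \emph{active} if it
arrives in the phase numbered by its class, and \emph{idle} otherwise. Its
\emph{position} in $[0,1]$ is its relative place within the sample interval or
phase in which it arrives.

List the items as $g_1,\dots,g_s$, by increasing class and then by increasing
position. Positions are independent of statuses, so we may condition on this
list. Each item is then independently a sample with probability $1/2$ and active
with probability $1/(2L)$. Active items arrive in list order.

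Let $X$ be the set of samples and $X_{>i}=X\cap\{g_{i+1},\dots,g_s\}$. For a
feasible set $A$, let $\Best(A,S)$ be the subset of $S$ of largest rounded value
whose union with $A$ is feasible. Let $A_i$ be the set of items accepted among
$g_1,\dots,g_i$. Call $i$ a \emph{hit} if
\begin{equation}\label{eq:hit}
  g_i\in\Best\bigl(A_{i-1},\,X_{>i}\cup\{g_i\}\bigr).
\end{equation}
This definition applies whatever the status of $g_i$. The algorithm accepts
$g_i$ exactly when it is active and $i$ is a hit. It can test \eqref{eq:hit}
when an active item arrives, since all samples have been seen by then.

\smallskip
\noindent\emph{Only sample hits lose value.}
Let $\Phi_i=u(A_i)+u(\Best(A_i,X_{>i}))$. If $g_i$ is idle or $i$ is not a hit,
then $\Phi_i=\Phi_{i-1}$. An active hit gives $\Phi_i\ge\Phi_{i-1}$. A sample hit
gives $\Phi_i\ge\Phi_{i-1}-u(g_i)$. Hence
\begin{equation}\label{eq:pot}
  u(\Best(\varnothing,X))\le u(A_s)+\sum_{\text{sample hits }i}u(g_i).
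\end{equation}

\smallskip
\noindent\emph{Counting sample hits.}
Fix $j\le s$. Let $D_j$ and $P_j$ count the hits $i\le j$ for which $g_i$ is,
respectively is not, a sample. For a fixed feasible set
$B\subseteq\{g_1,\dots,g_j\}$, define $D_j^B$ and $P_j^B$ in the same way, with
$B\cap\{g_1,\dots,g_{i-1}\}$ replacing $A_{i-1}$ in \eqref{eq:hit}. With $B$
fixed, whether $i$ is a hit depends only on the statuses of
$g_{i+1},\dots,g_s$. Revealing the statuses from last to first therefore gives
\[
  \E\bigl[(3/2)^{D_j^B}(1/2)^{P_j^B}\bigr]=1 .
\]
Multiply by $N^{-|B|}$ and sum over $B$. The weights add up to at most
$(1+1/N)^N\le e$. Keeping only the term $B=A_j$ inside the expectation, we get
$\E[(3/2)^{D_j}2^{-P_j}N^{-|A_j|}]\le e$. By Jensen's inequality,
\[
  \ln(3/2)\,\E[D_j]\le1+\ln2\cdot\E[P_j]+\ln N\cdot\E|A_j| .
\]
Now condition on $X$ and reveal the remaining statuses from first to last.
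Whether $i$ is a hit is decided before the status of $g_i$ is revealed, and a
non-sample is active with probability $1/L$. So $\E[P_j]=L\,\E|A_j|$. As
$\ln N\le L\ln2$, we conclude that
\begin{equation}\label{eq:count}
  \E[D_j]\le3+4L\,\E|A_j|\qquad\text{for all }j .
\end{equation}

\smallskip
\noindent\emph{Conclusion.}
Multiply \eqref{eq:count} by $u(g_j)-u(g_{j+1})\ge0$, where $u(g_{s+1})=0$, and
sum over $j$. The sum in \eqref{eq:pot} then has expectation at most
$3w/2+4L\,\E[u(A_s)]$. The left side of \eqref{eq:pot} has expectation at least
$(\OPT(Y)-w)/4$. Thus $20L\,\E[v(A_s)]\ge\OPT(Y)-7w$. Averaged over $Y$, the
value $\OPT(Y)$ is at least $\frac23(\OPT(M)-w)$. The two branches together earn
at least
\[
  \frac w8+\frac16\cdot\frac{\frac23\OPT(M)-8w}{20L}\ge\frac{\OPT(M)}{180L}.
  \qedhere
\]
\end{proof}

\subsection{Few Bad Predictions}

Violators can be recognized on arrival, so they can be marked. The non-violators
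may be too numerous to mark. We show that all but $2k^2$ of them can be handled
by following a solution chosen in advance. Building backup solutions by repeated
removal is a familiar idea in deletion-robust optimization \citep{MKK2017}.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
For $j=1,\dots,2k$, let $B_j$ be a feasible set of largest predicted value that
avoids $K_1\cup\dots\cup K_{j-1}$. Let $K_j$ consist of the $k$ items of $B_j$
with the largest predictions, or all of $B_j$ if $|B_j|\le k$. Put
$M=H\cup K_1\cup\dots\cup K_{2k}$. Membership in $M$ can be seen on arrival, and
$|M|\le3k^2$.

The sets $K_j$ are disjoint, so $K_j\cap H=\varnothing$ for at least $k$ of the
$2k$ indices. Take such an index. If $B_j$ contains violators, then $|K_j|=k$,
there are at most $k$ of these violators, and none has a larger prediction than
an item of $K_j$. So in all cases
$\vhat(B_j\cap H)\le\vhat(K_j)\le\vhat(B_j\setminus H)$. The set $O\setminus M$
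was a candidate for $B_j$. Therefore
\[
  v(B_j)\ge\tfrac23\vhat(B_j\setminus H)\ge\tfrac13\vhat(B_j)
  \ge\tfrac13\vhat(O\setminus M)\ge\tfrac16v(O\setminus M).
\]
With probability $1/2$, accept exactly $B_j$ for a uniformly random $j$.
Otherwise run Lemma~\ref{lem:marked} on $M$ with $N=3k^2$. The expected value is
at least
\[
  \frac{v(O\setminus M)}{24}+\frac{v(O\cap M)}{360\lceil\log_2(3k^2)\rceil}.
  \qedhere
\]
\end{proof}

\subsection{The Recovery Algorithm}

We now remove the need to know $k$. We also add a guarantee for solutions made
of the most valuable items.

\begin{lemma}[Recovery]\label{lem:rec}
There are an absolute constant $c\in(0,1]$ and an algorithm $\Rec$ with the
following property, where $\beta(j)=c/\log_2^2(2j)$. For every instance, integer
$j\ge1$ and feasible set $B$, the algorithm earns at least $\beta(j)\,v(B)$ in
expectation if either
\begin{itemize}
\item[(i)] the instance has at most $j$ violators, or
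\item[(ii)] $B$ lies among the $j$ most valuable items of the instance.
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $i\ge1$ with probability $2^{-i}$, and put $k=2^{2^i}$. With
probability $1/2$, run the algorithm of Theorem~\ref{thm:few} with this $k$.
Otherwise reject everything up to time $1/2$. Mark a later item if fewer than
$k$ of the rejected items are more valuable, and run Lemma~\ref{lem:marked} on
the later items with $N=4k$.

Consider the least possible $k$ with $k\ge j$. It satisfies
$\log_2k\le2\log_2(2j)$ and is chosen with probability $1/\log_2k$. It suffices
to show that, for this $k$, one of the branches earns $\Omega(v(B)/\log k)$.
Under (i), the first branch does.

Under (ii), every item of $B$ that arrives after time $1/2$ is marked. Scan all
items by decreasing value. The marked items are the late ones that come before
the $k$th early one, so their expected number is at most $k$. By Markov's
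inequality, more than $4k$ are marked with probability at most $1/4$. So for each
item of $B$, with probability at least $1/4$, it is marked and at most $4k$
items are marked. Given the set of early items, the marked set is fixed and the
late times are independent and uniform. Lemma~\ref{lem:marked} now gives at
least $v(B)/(720\log_2(4k))$.
\end{proof}

\section{Proof of the Main Result}\label{sec:main}

\noindent\textbf{The Early Response.}
Call an item a \emph{giant} if its value exceeds $U$. By \eqref{eq:U}, every
giant is a violator. We use Algorithm~\ref{alg:general} with fallback $\Rec$.
For thresholds $0<\tau_0<\tau<\sigma$ fixed below, the early response is as
follows.
\begin{itemize}
\item If $T\le\tau_0$, reject $f$ and run $\Base$ on the residual.
\item If $\tau<T\le\sigma$ and $f$ is a giant, accept $f$ and run $\Rec$ on the
contracted residual.
\item In all other cases, reject $f$ and run $\Rec$ on the residual.
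\end{itemize}

\noindent\textbf{Notation.}
Let $G$ be the set of giants, $h^-=h-|G|$, and $W=v(O\cap G)$. By \eqref{eq:U},
\begin{equation}\label{eq:rest}
  \OPT-W\le(h^-+1)\,U .
\end{equation}
For a giant $i$, put $\gamma_i=\E[\ALG\mid f=i,\ \tau<T\le\sigma]$. Finally, let
\[
  \Gamma=\sum_{i\in G}\gamma_i,
  \qquad
  \Lambda=\E[\ALG\mid\tau_0<T\le\tau].
\]
So $\Gamma$ measures the benefit of accepting the first violator, and $\Lambda$
the benefit of rejecting it. The next lemma shows that they cannot both be
small.

\begin{lemma}[Accepting Versus Rejecting]\label{lem:giants}
There is an absolute constant $c_1>0$, independent of the parameters, such that
whenever $h\ge2$,
\[
  \Gamma\ge W+c\,(|G|-1)\,U
  \qquad\text{and}\qquad
  \Gamma\Lambda\ge c_1W^2 .
\]
\end{lemma}

\begin{proof}
Every giant has $\gamma_i\ge v_i>U$. Suppose $i\in O\cap G$ and $O$ contains
another giant. That giant lies in the contracted residual when $f=i$. Applying
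Lemma~\ref{lem:rec}(ii) with $j=1$ to the most valuable item there gives
$\gamma_i\ge v_i+cU$. Thus every giant contributes to $\Gamma$ its share of $W$,
and all but at most one contribute a further $cU$. This is the first inequality.

For the second, assume $W>0$. Rank the giants $1,2,\dots$ by decreasing value.
These are also their ranks among all items. For $b\ge1$, let block $b$ consist of
the giants with rank in $[2^{b-1},2^b)$. Since $\sum_b1/(2b^2)<1$, some block $b$
meets $O$ in a set $B$ with $v(B)\ge W/(2b^2)$. Put $r=|B|$ and
$\beta_b=\beta(2^b)=c/(b+1)^2$.

Deleting items can only improve ranks. So Lemma~\ref{lem:rec}(ii) applies to
$B\setminus\{f\}$ in the residual with $j=2^b$. Each item of $B$ differs from $f$
with probability at least $1/2$, and hence
\[
  \Lambda\ge\beta_b\,v(B)/2 .
\]
We bound $\Gamma$ in two ways. The first $2^{b-1}$ giants each have value at
least $v(B)/r$, so $\Gamma\ge2^{b-1}v(B)/r$. Next, if $f=i\in B$, then
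$B\setminus\{i\}$ is feasible in the contracted residual. So
$\gamma_i\ge v_i+\beta_b(v(B)-v_i)\ge\beta_bv(B)$, and $\Gamma\ge r\beta_bv(B)$.
The geometric mean of the two bounds is $\sqrt{2^{b-1}\beta_b}\,v(B)$. Therefore
\[
  \Gamma\Lambda\ge\frac{2^{(b-1)/2}\,c^{3/2}}{8\,b^4\,(b+1)^3}\,W^2 .
\]
The coefficient is positive and tends to infinity with $b$. Let $c_1$ be its
minimum over $b\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $h_0\ge1$ with $h^{1/6}\beta(h)\ge32$ for all $h>h_0$, and let
\[
  C=\max\bigl\{9(h_0+1),\ 5/\beta(h_0),\ 8/c_1\bigr\}.
\]
Put $m=\min\{\alpha,\delta\}$. Let $m_0>0$ be an absolute constant, small enough
in terms of $c$ and $C$ for the estimates below. If $m>m_0$, then
Theorem~\ref{thm:simple} already gives $1/\rho\le13/m_0$. So assume $m\le m_0$,
and set
\[
  \tau_0=m^3,\qquad \tau=Cm^2,\qquad \sigma=m-C^2m^2,\qquad q=\zeta=Cm .
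\]
Since $\sigma+q\zeta=m\le\delta$, Lemma~\ref{lem:cons} gives smooth consistency.
We show that on every instance
\begin{equation}\label{eq:goal}
  \E[\ALG]\ge m\,(1-3C^2m)\OPT .
\end{equation}
For $3C^2m\le1/2$ this gives $1/\rho\le1/m+6C^2$, which proves the theorem.
Lemma~\ref{lem:cons} covers $h=0$, so let $h\ge1$.

Put $x=hm$. Let $\pi=\int_\tau^\sigma(1-t)^{h-1}dt$ be the probability that a
given violator is first and arrives in $(\tau,\sigma]$. By \eqref{eq:int},
\begin{equation}\label{eq:pi}
  \pi\ge\frac m{1+x}-\tau-(m-\sigma)\ge\frac m{1+x}-2C^2m^2 .
\end{equation}

\smallskip
\noindent\emph{Case 1: $h\le h_0$.}
Accepted giants contribute at least $\pi W\ge m(1-3C^2m)W$ on the event
$T\le\sigma$. The event $T>\sigma$ has probability at least $1-h_0m\ge1/2$. By
Lemmas~\ref{lem:late} and~\ref{lem:rec}(i), it contributes at least
\[
  \tfrac12\min\bigl\{\tfrac29CmU,\ \tfrac9{20}Cm\,\beta(h_0)\OPT\bigr\}
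  \ge m\min\{(h_0+1)U,\ \OPT\}.
\]
This is at least $m(\OPT-W)$ by \eqref{eq:rest}, and \eqref{eq:goal} follows.

\smallskip
\noindent\emph{Case 2: $h\ge m^{-3/2}$.}
Given any value $T\le\tau$, each item lies in the residual with probability at
least $1-\max\{\tau,1/h\}\ge1-m$. So
\[
  \E[\ALG\mid T\le\tau_0]\ge\alpha(1-m)\OPT\ge m(1-m)\OPT .
\]
If $h>m^{-4}$, then $\Prb(T>\tau_0)\le m$ by \eqref{eq:int}, and \eqref{eq:goal}
follows. Suppose $h\le m^{-4}$. Since $\tau-\tau_0\ge m^2$ and $hm^2\ge\sqrt m$,
\eqref{eq:int} gives
\[
  \Prb(T\le\tau\mid T>\tau_0)\ge1-(1-m^2)^h\ge\sqrt m/2 .
\]
By Lemma~\ref{lem:rec}(i),
$\E[\ALG\mid T>\tau_0]\ge\frac14\sqrt m\,\beta(h)\OPT$. This is at least $m\OPT$
for small $m$, because $\beta(h)\ge c/\log_2^2(2m^{-4})$. Both conditional
expectations are at least $m(1-m)\OPT$, so \eqref{eq:goal} holds.

\smallskip
In the two remaining cases, $h_0<h<m^{-3/2}$. Then $x\le h^{1/3}$ and
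$x\le m^{-1/2}$. Together with \eqref{eq:pi}, for small $m$ this gives
\begin{equation}\label{eq:mid}
  1+x\le2h^{1/3}
  \qquad\text{and}\qquad
  \pi\ge\frac m{2(1+x)} .
\end{equation}

\smallskip
\noindent\emph{Case 3: $h_0<h<m^{-3/2}$ and $h^-\ge\sqrt h$.}
With probability $h^-\pi\ge mh^{1/6}/4$, the first violator is not a giant and
arrives in $(\tau,\sigma]$. It is then rejected and $\Rec$ is run. Given this
event, each item lies in the residual with probability at least
$1-\max\{\sigma,1/h^-\}\ge1/2$. By Lemma~\ref{lem:rec}(i) and the choice of
$h_0$,
\[
  \E[\ALG]\ge\tfrac18\,m\,h^{1/6}\beta(h)\OPT\ge m\OPT .
\]

\smallskip
\noindent\emph{Case 4: $h_0<h<m^{-3/2}$ and $h^-<\sqrt h$.}
Here $ch^{1/6}\ge32$ and $|G|-1\ge h/2$. Also $\OPT-W\le2\sqrt h\,U$ by
\eqref{eq:rest}. So
$c(|G|-1)U\ge16h^{5/6}U\ge4(1+x)(\OPT-W)$, and Lemma~\ref{lem:giants} gives
\begin{equation}\label{eq:Gamma}
  \Gamma\ge W+4(1+x)(\OPT-W).
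\end{equation}
The event $\tau<T\le\sigma$ contributes at least $\pi\Gamma$ to $\E[\ALG]$.

If $\Gamma\ge4(1+x)W$, then adding \eqref{eq:Gamma} gives
$\Gamma\ge2(1+x)\OPT$. Hence $\pi\Gamma\ge m\OPT$ by \eqref{eq:mid}.

Otherwise Lemma~\ref{lem:giants} gives $\Lambda\ge c_1W/(4(1+x))$. Since
$h\tau\le C\sqrt m$, for small $m$ we have
\[
  \Prb(\tau_0<T\le\tau)\ge h(\tau-\tau_0)(1-h\tau)\ge\frac{h\tau}2
  =\frac{Cmx}2 .
\]
As $C\ge8/c_1$, the event $\tau_0<T\le\tau$ contributes at least
$\frac{mx}{1+x}W$. By \eqref{eq:pi}, \eqref{eq:mid} and \eqref{eq:Gamma},
\[
  \pi\Gamma\ge\left(\frac m{1+x}-2C^2m^2\right)W+m\,(\OPT-W).
\]
The two contributions add up to at least $m(1-2C^2m)\OPT$. This proves
\eqref{eq:goal} in all cases.
\end{proof}

\section{Integral Knapsack and Other Constraints with Splits}\label{sec:upper}

It remains to prove the upper bound. Following \citet{BHM2026}, we first raise
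the value of one item of $Z$, which shows that the algorithm must almost always
accept it when it can. We then raise the value of a second item much further, so
that accepting the first becomes a mistake.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(S,Z)$ be the split. Predict $1/k$ for each item of $S$ and $0$ for every
other item. All runs below use these predictions, the same arrival times and the
same internal randomness.

In the run where the predictions are correct, $\OPT=1$. Let $D$ be the time at
which this run first accepts an item of $S$, with $D=1$ if it never does. By
consistency, the expected fraction of $S$ that arrives strictly before $D$ is at
most $\delta$. Let $Y$ be the fraction of $Z$ that arrives strictly before $D$,
and put $d=\E[Y]$. The empirical distribution function of $k$ uniform times has
expected maximum distance $O(1/\sqrt k)$ from the uniform one \citep{DKW1956}.
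Applying this to $S$ and to $Z$ gives
\begin{equation}\label{eq:d}
  d\le\delta+O(1/\sqrt k).
\end{equation}

For $z\in Z$, let $I_z$ be the instance in which $v_z$ is raised to $k$. Let
$a_z$ be the probability of accepting $z$ in $I_z$. Without $z$ the algorithm
earns at most $1$, so $a_z\ge\rho-1/k$. Before $t_z$, the run on $I_z$ agrees
with the run on correct predictions. So $z$ can be accepted only if $t_z<D$. Let
\[
  b_z=\Prb(t_z<D)-a_z\ge0
\]
be the probability that $t_z<D$ and yet $z$ is rejected in $I_z$. Averaging over
$z$,
\begin{equation}\label{eq:b}
  0\le\frac1k\sum_{z\in Z}b_z\le d-\rho+\frac1k .
\end{equation}
With \eqref{eq:d}, this proves the first claim.

Now let the split be exclusive. For distinct $y,z\in Z$, let $I_{z,y}$ be $I_z$
with $v_y$ raised to $k^2$. Without $y$ the algorithm earns at most $k$, so it
accepts $y$ with probability at least $\rho-1/k$. If $y$ arrives before $z$,
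accepting it requires $t_y<D$. If $z$ arrives first, accepting $y$ requires that
$t_z<D$ and that $z$ is rejected. Up to and including that decision, the run is
the same as on $I_z$. Therefore
\begin{equation}\label{eq:pair}
  \rho-\frac1k\le\Prb\bigl(t_y<\min\{D,t_z\}\bigr)+b_z .
\end{equation}
The number of ordered pairs $(y,z)$ with $t_y<\min\{D,t_z\}$ is
$\sum_{i=1}^{kY}(k-i)\le k^2(Y-Y^2/2)$. As a fraction of all $k(k-1)$ pairs, this
is at most $Y-Y^2/2+1/k$. By Jensen's inequality, its expectation is at most
$d-d^2/2+1/k$. Averaging \eqref{eq:pair} over pairs and using \eqref{eq:b}, we
get
\[
  2\rho\le2d-\frac{d^2}2+\frac3k .
\]
The function $d-d^2/4$ is increasing and $1$-Lipschitz on $[0,1]$. So
\eqref{eq:d} gives $\rho\le\delta-\delta^2/4+O(1/\sqrt k)$.
\end{proof}

\end{document}
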